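# Tight History Bounds for Projected Forward Gradient-Guided Frank-Wolfe Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Frank-Wolfe (FW) algorithm can fail to converge when its gradient is replaced by a single projected forward gradient. Rostami and Kia restore convergence by storing an average of past ones. This paper determines how much of that history is needed. We consider all methods whose linear minimization queries are linear combinations of stored feasible points and of $m$ of the last $\tau$ random directions. In dimension $d$, a method that stores only its iterate keeps a constant error for $K$ iterations unless $m\ln(eK/m)=\Omega(d)$. With anywhere from two to $d/2$ stored points, the optimal error has order $G\varepsilon+M\varepsilon^2$, where

$$\varepsilon=D\min\Big\{1,\sqrt{\frac{d}{\tau\,(m\ln(e\tau/m)+\ln K)}}\Big\}.$$

Here $D$ is the diameter, $M$ the smoothness constant and $G$ a bound on the gradient norm at the solution. The result holds for $K\ge\tau^2$, with $\tau$ and $\ln K$ up to a constant fraction of $d$. In particular, the critical length of a window of directions is $\sqrt d$. We also show that the averaged algorithm, with its recommended weights, is no faster than $\sqrt d\,K^{-1/4}$, whereas the optimal rate for the same history is $\sqrt{d/K}$.

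## I. Introduction

Norm constraints are a convenient way to make a deep neural network sparse during training. The Frank-Wolfe (FW) algorithm handles them through a linear minimization oracle (LMO) and needs no projection [2]. To avoid the memory cost of backpropagation, Rostami and Kia [1] drive FW with the following estimator, which takes one forward pass [3].

**Definition 1** (Projected Forward Gradient). Let $g=\nabla f$ and $u\sim\mathcal N(0,I_d)$. The *Projected-FG* of $f$ at $\theta$ is $\hat g(\theta)=\langle g(\theta),u\rangle u$. □

They study two algorithms. The first, FGFW, passes $\hat g(\theta_k)$ to the LMO and is left with a steady-state error. The second, AFGFW, passes the average

$$v_k=(1-\gamma_k)v_{k-1}+\gamma_k\hat g(\theta_k),\qquad v_0=0, \tag{1}$$

and converges. The price is an extra dense vector that carries the history of the directions.

It is not obvious that this price must be paid. FW with exact gradients needs no history, and neither does projected gradient descent with the Projected-FG. There are also natural substitutes for (1). A random direction can be regenerated from its seed [4], so a few directions cost almost nothing to keep. Many FW variants already keep a set of earlier vertices. This paper asks how far such substitutes can go.

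Earlier convergence results do not answer the question. Gradient averaging gives the rate $O(K^{-1/3})$ [5], also with random directions [6]. A table of partial derivatives gives $O(d/K)$ [7]. These guarantees become informative only after the estimator has pooled on the order of $d$ directions. On the negative side, stochastic FW with a fixed batch is known to fail on some submodular problems [8]. There are lower bounds on the number of LMO calls [9], [10], including recent ones for online learning [11], [12]. There are also lower bounds on the number of function evaluations [13], [14], and on the memory of first-order methods for non-smooth costs [15]. To our knowledge, none of these results bounds the history that an LMO-based method needs.

We prove such bounds for a class that allows arbitrary step sizes, line searches, away steps and full corrections.

- With one stored point, nearly $d$ directions are needed, however long they are kept (Theorem III.1).
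- With two to $d/2$ stored points, we find the optimal error up to constant factors (Theorems III.2 and IV.1). Up to a logarithm, it depends on the *product* of the number of directions and the time for which they are kept.
- The rate $\sqrt{d/K}$ is optimal for the history that AFGFW retains, and AFGFW does not attain it (Theorem V.1).

The lower bounds are the main contribution. The second one uses the familiar fact that an LMO returns one sparse atom per call [9], [10]. Here that fact shows that a method cannot cancel the noise in a direction before the direction expires. The matching algorithm is assembled from known ideas: inexact projection by FW steps [16], [17], normalized gradients [18], and selection of the best random directions [19].

## II. Objective Statement

We consider $\min_{\theta\in\mathcal C}f(\theta)$ with $\mathcal C\subset\mathbb R^d$, a given initial point $\theta_0\in\mathcal C$ and a minimizer $\theta^\star$.

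**Assumption 1** (Constraint set and oracle). The set $\mathcal C$ is compact and convex, with diameter at most $D$. For $y\ne0$, the LMO returns an extreme point of $\mathcal C$ that minimizes $\langle y,\cdot\rangle$. Ties may be broken in any way.

**Assumption 2** (Cost function). The function $f$ is convex and $M$-smooth on $\mathbb R^d$, and $\|g(\theta^\star)\|\le G$.

The case $G=0$, in which the noise of the Projected-FG vanishes at the solution, is allowed. We express errors through

$$\Psi(\varepsilon)=G\varepsilon+\tfrac M2\varepsilon^2,$$

which bounds the error of any point within distance $\varepsilon$ of $\theta^\star$.

**Definition 2** (Methods with bounded history). Let $1\le m\le\tau$. An *$(r,m,\tau)$-method* stores $r$ points, all initially equal to $\theta_0$. In iteration $k$ it does the following.

1. It draws a fresh $u_k\sim\mathcal N(0,I_d)$ and evaluates the Projected-FG at a stored point.
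2. It may call the LMO once, at a nonzero vector
$$y=\sum_{j\in S}a_ju_j+p,\qquad S\subseteq\{k-\tau+1,\dots,k\},\quad |S|\le m, \tag{2}$$
where $p\in\operatorname{span}\{\theta-\theta_0:\theta\text{ stored}\}$.
3. It replaces the stored points by convex combinations of the stored points and the LMO's answer.

The output is a stored point. All choices may depend on $f$, on $\mathcal C$, on all directions drawn so far and on private randomness. Indices $j\le0$ are omitted throughout. □

FGFW is a $(1,1,1)$-method. Averaging over a window or mini-batch of size $\tau$ gives a $(1,\tau,\tau)$-method. Active-set variants correspond to larger $r$. The average (1) is treated in Section V.

Condition (2) holds for every rule that builds the query from these vectors and rotation-invariant scalars and that commutes with orthogonal maps. Indeed, the reflection that fixes the span of the vectors must then fix the query. Some restriction of this kind is unavoidable, because one real number can encode an entire history. Methods that maintain a coordinate table, such as [7], lie outside the class.

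Our objective is the smallest worst-case error in this class. We write $c,C$ for positive universal constants that may change between occurrences, and $\theta^{(i)}$ for the $i$th coordinate of $\theta$. We need two standard results.

**Lemma II.1** (Gaussian estimates). *Let $\zeta_1,\zeta_2,\dots$ be independent standard normal variables.*

*(i) Let $U$ be a $d\times n$ standard Gaussian matrix with $n\le d/1000$, and let $\Pi$ be a fixed orthogonal projector of rank at least $d/4$. With probability at least $1-e^{-d/50}$, we have $\|\Pi Ua\|\ge\frac14\sqrt d\,\|a\|$ for all $a$.*

*(ii) Fix at most $e^H$ index sets, each of size at most $H$. With probability at least $1-e^{-3H}$, each of these sets $S$ satisfies $\sum_{j\in S}\zeta_j^2\le18H$.*

*(iii) The maximum $Z_n=\max_{j\le n}|\zeta_j|$ satisfies $\mathbb EZ_n^2\le4\ln(2n)$ and $\mathbb P\big(Z_n\ge c\sqrt{\ln(2n)}\big)\ge\frac12$.* □

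**Lemma II.2** (Normalized gradients [18, Sec. 3.2.2]). *For $\theta\in\mathcal C$, let $\omega(\theta)=\langle g(\theta),\theta-\theta^\star\rangle/\|g(\theta)\|$, with $\omega(\theta)=0$ if $g(\theta)=0$. Then $0\le\omega(\theta)\le D$ and $f(\theta)-f(\theta^\star)\le\Psi(\omega(\theta))$.* □

All proofs are in the appendix. Numerical constants have not been optimized.

## III. Frank-Wolfe Algorithms with Bounded Projected Forward Gradient History

We begin with methods that update the weights in place and otherwise keep only seeds. Their directions may be of any age, and the iterate itself may enter the query.

**Theorem III.1** (One stored point does not suffice). *Let $m\le K$ and $m\ln(eK/m)\le10^{-5}d$. There are a norm ball $\mathcal C$ of diameter $D$ centered at $\theta_0$ and a point $\theta^\star\in\mathcal C$ with the following property. For every $(1,m,K)$-method, with probability at least $3/4$, the stored point satisfies*

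$$\|\theta-\theta^\star\|\ge D/600$$

*throughout the first $K$ iterations.* □

Such a method therefore has error at least $cMD^2$ on the cost $\frac M2\|\theta-\theta^\star\|^2$. The condition on $m$ is sharp up to the logarithm and the constant, since $d$ directions span $\mathbb R^d$ and make (2) vacuous.

With more stored points, a method can subtract earlier LMO answers from a direction and so remove its noise. The next construction limits how quickly this can be done. Take $\theta_0=0$ and split the coordinates $2,\dots,d$ into $N$ blocks $B_1,\dots,B_N$ whose sizes differ by at most one. For $0<\rho\le D/2$, let

$$\mathcal C=\Big\{\theta:\frac{|\theta^{(1)}|}{\rho}+\frac2D\sum_{i=1}^N\|\theta_{B_i}\|\le1\Big\},\qquad f(\theta)=G(\rho-\theta^{(1)})+\frac M2(\rho-\theta^{(1)})^2. \tag{3}$$

The set is a weighted group-lasso ball of diameter $D$, and $\theta^\star=\rho e_1$. We call $\mathcal C\cap e_1^\perp$ the *base*. Every point of the base has error $\Psi(\rho)$.

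The extreme points of $\mathcal C$ are $\pm\rho e_1$ and the vectors of norm $D/2$ supported on one block. Hence the answer to a query $y\neq0$ lies outside the base only if

$$y^{(1)}\ne0\quad\text{and}\quad\rho\,|y^{(1)}|\ge\frac D2\max_i\|y_{B_i}\|. \tag{4}$$

**Lemma III.1** (Recent directions cannot be cancelled). *Let $r\le d/2$, $\max\{n,\ln K\}\le d/1000$ and $8n\le N\le d-1$. On the set (3), run any method as in Definition 2, but with unrestricted queries. Let $o_k$ be any vector determined by the first $k$ iterations, with $o_k=0$ for $k\le0$.*

*With probability at least $1-e^{-d/100}$, the following holds in every iteration $k\le K$ for which all earlier LMO answers lie in the base. Every vector*

$$y=\sum_{k-n<j\le k}a_ju_j+\lambda o_{k-n}+p,$$

*with $\lambda\in\mathbb R$ and $p$ in the span of the currently stored points, satisfies*

$$\max_i\|y_{B_i}\|\ge\tfrac14\sqrt{d/N}\,\|a\|.$$ □

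To state the main result, define

$$H=m\ln\frac{e\tau}m+\ln K,\qquad\varepsilon=D\min\Big\{1,\sqrt{\frac d{\tau H}}\Big\}. \tag{5}$$

**Theorem III.2** (Error floor of methods with bounded history). *Let $r\le d/2$ and $\max\{\tau,\ln K\}\le d/1000$. Consider (3) with $N=8\tau$ and $\rho=\varepsilon/100$. For every $(r,m,\tau)$-method, with probability at least $3/4$, every point stored during the first $K$ iterations satisfies*

$$f(\theta)-f(\theta^\star)=\Psi(\varepsilon/100).$$

*If the directions have independent Rademacher entries and $\max\{\tau,\ln K\}\le cd$, the same statement holds with $H$ replaced by $m$.* □

For a full window $m=\tau\le c\sqrt d$, no method makes any progress for $e^{cd/\tau}$ iterations. For $m=\tau\ge\ln K$, the floor has $\varepsilon\asymp D\min\{1,\sqrt d/\tau\}$.

The proof confines the stored points to the base whatever the cost is, so strong convexity does not remove the floor. The FW gap dominates the error of a convex cost, so the bound also applies to the criterion used in [1] for non-convex costs. The second statement concerns the Rademacher directions that [1] proposes for future study: they do not lower the floor.

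With $N=d-1$, the set (3) is a weighted $\ell_1$ ball. The same proof then gives the error $\Psi\big(D/(35\sqrt H)\big)$.

## IV. Anchored Frank-Wolfe Algorithm with Projected Forward Gradient

Two stored points are enough to attain the bound of Theorem III.2. Algorithm 1 holds an anchor $x$ fixed while it collects directions. It then uses their remaining lifetime to project $x-\eta w$ approximately onto $\mathcal C$. The vector $w$ is discarded after each round.

---

**Algorithm 1** Anchored Projected-FG Frank-Wolfe

**Require:** $q=\lceil\tau/2\rceil$, $b=\min\{m,q\}$, $n=\lfloor q/b\rfloor$, $\eta=3D/\sqrt{5bdq}$

**Input:** $x=\theta=\theta_0$, and $T$ uniform on $\{0,\dots,q-1\}$

**Output:** $x$

Repeat the following round $T$ times.

1. Draw $b$ groups of $n$ directions. In each group keep the direction $u$ with the largest $|\langle g(x),u\rangle|$.
2. Let $w$ be the sum of $\operatorname{sign}(\langle g(x),u\rangle)\,u$ over the kept directions.
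3. Set $y=\theta-x+\eta w$. If $y=0$, go to step 5. Otherwise compute $s=\mathrm{LMO}(y)$ and $\kappa=\langle y,\theta-s\rangle$.
4. If $\kappa>4D^2/q$, set $\theta\leftarrow\theta+\min\{1,\kappa/D^2\}(s-\theta)$ and return to step 3.
5. Set $x\leftarrow\theta$.

---

**Lemma IV.1** (One round of Algorithm 1). *Let $q\ge4$. For every $w$, a round makes at most $q$ LMO calls, and its new anchor $x^+$ satisfies*

$$\|x^+-\theta^\star\|^2\le\|x-\eta w-\theta^\star\|^2+8D^2/q.$$ □

**Theorem IV.1** (The error floor is attained). *Let Assumptions 1 and 2 hold, and let $K\ge\tau^2$ and $\max\{\tau,\ln K\}\le d/1000$. There is a $(2,m,\tau)$-method whose output $x$ after $K$ iterations satisfies*

$$f(x)-f(\theta^\star)\le\Psi(C\varepsilon)$$

*with probability at least $3/4$, and $\mathbb E[f(x)-f(\theta^\star)]\le C(G+MD)\varepsilon$. The method accesses the problem only through $D$, the Projected-FG and the LMO.* □

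When $\ln K\le4m\ln(e\tau/m)$, the method is Algorithm 1. For larger $K$, steps 1 and 2 are replaced by a rule that waits for one unusually well-aligned direction.

Theorems III.2 and IV.1 show that the optimal error is of order $\Psi(\varepsilon)$ for every $2\le r\le d/2$. Storing $d/2$ points is thus no better than storing two, up to a constant. For full windows with $\tau\ge\ln K$, the window needed for error $\Psi(\varepsilon)$ has order $\sqrt d\,D/\varepsilon$, within the range of the theorems.

The role of Algorithm 1 is to show that the lower bound is sharp. It does not improve on the rate $O(d/K)$ that a dense gradient table allows [7].

## V. Evaluation of the Averaged Algorithm

The schedule recommended in [1] is $\gamma_k=1/\sqrt k$. The average (1) then gives most of its weight to the last $O(\sqrt k)$ directions, but it never forgets a direction entirely. To cover it, we enlarge the class.

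Let $\tau=\lfloor\sqrt K\rfloor$. An *averaged method* is an $(r,\tau,\tau)$-method with $r\le d/2$ whose queries may also contain any multiple of $v_k$. Here $v_k$ is computed by (1), with $\gamma_k=1/\sqrt k$, from the Projected-FGs of step 1 of Definition 2. This class contains both AFGFW and Algorithm 1.

**Theorem V.1** (Limits of averaging with $\gamma_k=1/\sqrt k$). *There is a universal $K_0$ such that, for $K\ge K_0$, each of the following holds on an instance of (3) with probability at least $3/4$.*

*(a) If $K\le cd^2$, every averaged method has error at least $\Psi\big(cD\min\{1,\sqrt{d/K}\}\big)$ after $K$ iterations.*

*(b) If $K\le e^{d/1000}$, AFGFW with any step sizes has error at least $\Psi\big(cD\min\{1,\sqrt d\,K^{-1/4}\}\big)$ after $K$ iterations.* □

Theorem IV.1 with $m=\tau=\lfloor\sqrt K\rfloor$ attains the bound in (a). So for $d\le K\le cd^2$, the optimal error of averaged methods has order

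$$GD\sqrt{d/K}+MD^2d/K.$$

Over this whole range, AFGFW can fail to make any progress.

Part (b) also bears on the rate $O(1/\sqrt K)$ stated for AFGFW in [1]. The proof there uses the root-mean-square error of $v_k$, which has order $\sqrt{\gamma_k}$ when the gradient does not vanish. For $G>0$, part (b) rules out any bound $A/\sqrt K$ with $A$ polynomial in $d$. For $G=0$, a condition used implicitly in the variance bound of [1], it gives error at least $cMD^2d/\sqrt K$ for $d^2\le K\le e^{d/1000}$.

## VI. Conclusion

This paper determined how much history FW needs when it is guided by the Projected-FG. A method that stores only its iterate needs nearly $d$ directions. A second feasible point lowers the critical window to order $\sqrt d$, and further points, up to $d/2$, bring no improvement in order. The same construction gives the optimal rate for the history retained by the averaged algorithm of [1].

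The bounds concern methods that satisfy (2), or its extension in Section V, on worst-case constraint sets. We leave open the optimal error when $\tau$ or $r$ is close to $d$, and its value on specific sets such as the nuclear-norm ball.

## Appendix

### Proof of Lemma II.1

(i) For $\ell\ge n$, the smallest singular value of an $\ell\times n$ standard Gaussian matrix is at least $\sqrt\ell-\sqrt n-t$ with probability at least $1-e^{-t^2/2}$ [20, Thm. II.13]. In an orthonormal basis of the range of $\Pi$, the matrix $\Pi U$ is of this form with $\ell\ge d/4$. Take $t=\sqrt d/5$ and note that $\frac12-\frac1{\sqrt{1000}}-\frac15>\frac14$.

(ii) We have $\mathbb Ee^{\zeta_j^2/4}=\sqrt2$. By Markov's inequality and a union bound, the failure probability is at most $e^H2^{H/2}e^{-18H/4}\le e^{-3H}$.

(iii) Jensen's inequality gives $\exp(\mathbb EZ_n^2/4)\le\sqrt2\,n$. The second claim is the usual lower bound on Gaussian maxima. It follows from $\mathbb P(Z_n<t)=(1-\mathbb P(|\zeta_1|\ge t))^n$ and the Gaussian tail estimate. ∎

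### Proof of Lemma II.2

If $g(\theta)=0$, then $\theta$ is optimal. Otherwise, convexity gives $\omega=\omega(\theta)\ge0$, and the Cauchy-Schwarz inequality gives $\omega\le D$. The point $z=\theta^\star+\omega g(\theta)/\|g(\theta)\|$ satisfies $\langle g(\theta),z-\theta\rangle=0$. Hence $f(\theta)\le f(z)$ by convexity, and $f(z)\le f(\theta^\star)+\Psi(\omega)$ by smoothness. ∎

### Proof of Theorem III.1

After translating and scaling, assume $\theta_0=0$ and $D=2$. Let $\mathcal B$ be the unit ball of $e_1^\perp$, and put

$$z_i=\tfrac18e_1+\tfrac i4e_2\quad(i=1,2),\qquad\mathcal C=\operatorname{conv}(\mathcal B\cup\{\pm z_1,\pm z_2\}),\qquad\theta^\star=\tfrac12(z_1+z_2).$$

This is a norm ball of diameter $2$. Every LMO answer lies in $\mathcal B\cup\{\pm z_1,\pm z_2\}$. For a vector $\xi$, let $\xi'$ denote its last $d-2$ coordinates.

*Step 1: the directions.* Let $H'=m\ln(eK/m)\ge m$. There are at most $e^{H'}$ subsets of $\{1,\dots,K\}$ of size $m$. Apply Lemma II.1(ii) to the first and to the second coordinates of the directions. Apply Lemma II.1(i) to the remaining coordinates, with a union bound over the subsets.

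With probability at least $1-2e^{-3H'}-e^{H'-d/50}\ge3/4$, every combination $\xi=\sum_{j\in S}a_ju_j$ with $|S|\le m$ then satisfies

$$\max\{|\xi^{(1)}|,|\xi^{(2)}|\}\le\sqrt{18H'}\,\|a\|\le\frac{\sqrt d}{64}\|a\|\le\frac{\|\xi'\|}{16}. \tag{6}$$

We work on this event.

*Step 2: if the stored point has $\theta^{(2)}\ge1/8$, the LMO returns neither $z_1$ nor $z_2$.* The answer maximizes $\langle h,\cdot\rangle$, where $h=-y=\lambda\theta+\xi$ and $\xi$ satisfies (6). Let $\beta=\|(h^{(2)},h')\|$, which is the maximum of $\langle h,\cdot\rangle$ over $\mathcal B$.

Since $\|\theta'\|\le1$, we have $\|\xi'\|\le\beta+|\lambda|$. The second coordinate gives

$$\frac{|\lambda|}8\le|h^{(2)}|+|\xi^{(2)}|\le\beta+\frac{\beta+|\lambda|}{16},$$

so $|\lambda|\le17\beta$. Since $|\theta^{(1)}|\le1/8$, the first coordinate gives

$$|h^{(1)}|\le\frac{|\lambda|}8+\frac{\beta+|\lambda|}{16}\le\frac{13}4\beta.$$

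In particular $\beta>0$, because $h\ne0$. Therefore $\langle h,z_i\rangle\le\frac{13}{32}\beta+\frac12\beta<\beta$, which proves the claim.

*Step 3: an invariant set.* Define the convex sets

$$Q_i=\{\theta:|\theta^{(2)}-i/4|\le4-32\theta^{(1)}\},\qquad i=1,2.$$

Clearly $z_i\in Q_i$ and $\mathcal B\subset Q_1\cap Q_2$. The inequality $10\theta^{(1)}\le1+\theta^{(2)}$ holds on the generators of $\mathcal C$, hence on $\mathcal C$. So every $\theta\in\mathcal C$ with $\theta^{(2)}<1/8$ satisfies

$$4-32\theta^{(1)}\ge0.8-3.2\,\theta^{(2)}\ge\tfrac12-\theta^{(2)}\ge|\theta^{(2)}-i/4|,$$

and lies in $Q_1\cap Q_2$. This includes $-z_1$ and $-z_2$.

We show by induction that the stored point stays in $Q_1\cup Q_2$. It starts in $\mathcal B$. An answer other than $z_1$ or $z_2$ lies in both sets, so the update preserves membership in either one. If the answer is $z_i$, Step 2 gives $\theta^{(2)}<1/8$. Then $\theta$ and $z_i$ both lie in $Q_i$, and so does the updated point.

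Finally, any $\theta\in Q_i$ satisfies

$$\tfrac18=|\tfrac38-\tfrac i4|\le|\theta^{(2)}-\tfrac38|+32(\tfrac18-\theta^{(1)})\le33\|\theta-\theta^\star\|.$$

Thus $\|\theta-\theta^\star\|\ge1/264>D/600$. ∎

### Proof of Lemma III.1

Fix $k\le K$ and a set $I$ of $n-1$ blocks. Let $V_{k,I}$ be the span of

- the vectors $e_1$ and $o_{k-n}$,
- the points stored at the end of iteration $\max\{k-n,0\}$, and
- all coordinate vectors in the blocks of $I$.

Each block has at most $2d/N\le d/(4n)$ coordinates. Therefore

$$\dim V_{k,I}\le2+\frac d2+(n-1)\frac d{4n}\le\frac{3d}4.$$

Let $\Pi_{k,I}$ project onto $V_{k,I}^\perp$, and let $U_k$ have the columns $u_j$ with $k-n<j\le k$. The projector is determined before these directions are drawn, so Lemma II.1(i) applies conditionally on it.

The number of sets $I$ is at most $(ed/n)^n\le e^{0.008d}$, and $K\le e^{0.001d}$. By a union bound, with probability at least $1-e^{-d/100}$,

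$$\|\Pi_{k,I}U_ka\|\ge\tfrac14\sqrt d\,\|a\|\qquad\text{for all }k,\ I\text{ and }a. \tag{7}$$

Suppose that (7) holds and that all answers before iteration $k$ lie in the base. Each of these answers is supported on one block. Choose $I$ to contain the blocks of the at most $n-1$ answers from iterations $k-n+1,\dots,k-1$.

Every currently stored point is a convex combination of those answers and of points stored at the end of iteration $\max\{k-n,0\}$. Hence $\lambda o_{k-n}+p\in V_{k,I}$, and $\Pi_{k,I}y=\Pi_{k,I}U_ka$. Since $\Pi_{k,I}e_1=0$, we conclude that

$$\tfrac14\sqrt d\,\|a\|\le\|\Pi_{k,I}y\|\le\|y-y^{(1)}e_1\|\le\sqrt N\max_i\|y_{B_i}\|.\qquad∎$$

### Proof of Theorem III.2

Put $\zeta_j=u_j^{(1)}$. Every set $S$ allowed in (2) is contained in one of at most $K\binom\tau m\le e^H$ fixed sets, each of size at most $m\le H$. Apply Lemma II.1(ii) to these sets, and apply Lemma III.1 with $n=\tau$ and $o_k=0$. Both conclusions hold with probability at least $1-e^{-3H}-e^{-d/100}\ge3/4$.

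On this event, suppose that the first answer outside the base occurs in iteration $k\le K$, for the query (2). The stored points then lie in the base, so $p^{(1)}=0$ and

$$|y^{(1)}|=\Big|\sum_{j\in S}a_j\zeta_j\Big|\le\sqrt{18H}\,\|a\|. \tag{8}$$

By (4), $a\ne0$. Combining (4), (8) and Lemma III.1 gives

$$\rho\ge\frac D8\sqrt{\frac d{18NH}}.$$

For $N=8\tau$, the right-hand side is $\frac D{96}\sqrt{d/(\tau H)}>\varepsilon/100$, a contradiction. For $N=d-1$, it exceeds $D/(35\sqrt H)$, which proves the remark on the $\ell_1$ ball. Hence all stored points remain in the base, where the error is $\Psi(\rho)$.

For Rademacher directions, (8) holds deterministically with $\sqrt m$ in place of $\sqrt{18H}$. It remains to replace Lemma II.1(i). The Hanson-Wright inequality [21, Thm. 1.1] states that a vector $X$ with independent centered coordinates of sub-Gaussian norm at most $C$ satisfies

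$$\mathbb P\big(|X^\top AX-\mathbb EX^\top AX|>t\big)\le2\exp\big(-c\min\{t^2/\|A\|_F^2,\ t/\|A\|\}\big).$$

Take $X=Ua$ for a unit vector $a$, $A=\Pi$ of rank $\ell\ge d/4$, and $t=\ell/4$. Then $\big|\|\Pi Ua\|^2-\ell\big|\le\ell/4$ except with probability $2e^{-c_1d}$, where $c_1>0$ is universal.

A union bound over a $\frac14$-net of the unit sphere, of size at most $9^n$, gives $\|U^\top\Pi U-\ell I\|\le\ell/2$. Thus $\|\Pi Ua\|^2\ge d\|a\|^2/8$ for all $a$, except with probability $2\cdot9^ne^{-c_1d}$. The failure probability in Lemma III.1 becomes $2K(9ed/\tau)^\tau e^{-c_1d}$. This is at most $1/4$ when $\max\{\tau,\ln K\}\le cd$ and $c$ is small enough. ∎

### Proof of Lemma IV.1

Put $z=x-\eta w$ and $\phi(\theta)=\frac12\|\theta-z\|^2$, so that $y=\nabla\phi(\theta)$. Let $h_j$ be the value of $\phi-\min_{\mathcal C}\phi$ after $j$ updates, and let $\kappa_j\ge h_j$ be the gap computed at that point. The step size minimizes $-\alpha\kappa_j+\alpha^2D^2/2$ over $[0,1]$. Therefore

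$$h_{j+1}\le h_j-\alpha\kappa_j+\alpha^2D^2/2\qquad\text{for every }\alpha\in[0,1]. \tag{9}$$

Taking $\alpha=2/(j+2)$ gives $h_j\le2D^2/(j+2)$ for $j\ge1$ by induction. In particular, $h_{\lfloor q/2\rfloor}<4D^2/q$.

Suppose that $\kappa_j>4D^2/q$ for all $j=0,\dots,q-1$. By (9) with $\alpha=4/q$, each update decreases $h_j$ by at least $8D^2/q^2$. The updates with $j\ge\lfloor q/2\rfloor$ number at least $q/2$, so they would make $h_q$ negative. Hence the round ends within $q$ calls.

At termination, $\langle y,x^+-\theta^\star\rangle\le4D^2/q$ with $y=x^+-z$. It follows that

$$\|x^+-\theta^\star\|^2=\|z-\theta^\star\|^2+2\langle y,x^+-\theta^\star\rangle-\|y\|^2\le\|z-\theta^\star\|^2+8D^2/q.\qquad∎$$

### Proof of Theorem IV.1

The function $m\mapsto m\ln(e\tau/m)$ increases on $[1,\tau]$, so $H\le\tau+\ln K\le d/500$. If $\varepsilon=D$, the point $\theta_0$ satisfies both claims. Otherwise $\tau>500$, and Lemma IV.1 applies.

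*Step 1: the outer recursion.* Suppose that there are constants $\mu,\nu>0$ such that, at every anchor $x$ with $g(x)\ne0$, the selected vector satisfies

$$\mathbb E[w\mid\text{past}]=\mu\frac{g(x)}{\|g(x)\|},\qquad\mathbb E[\|w\|^2\mid\text{past}]\le\nu^2. \tag{10}$$

Suppose also that $w=0$ when $g(x)=0$. Take $\eta=3D/(\nu\sqrt q)$, and let $x_0,\dots,x_q$ be the anchors of a run of $q$ rounds. Lemma IV.1 gives

$$\mathbb E\|x_{t+1}-\theta^\star\|^2\le\mathbb E\|x_t-\theta^\star\|^2-2\eta\mu\,\mathbb E\omega(x_t)+17D^2/q.$$

Summing over $t$ yields $2\eta\mu\sum_{t<q}\mathbb E\omega(x_t)\le18D^2$. Since $T$ is uniform and independent of the directions,

$$\mathbb E\omega(x_T)\le\frac{3D\nu}{\mu\sqrt q}. \tag{11}$$

It suffices to achieve $\mu/\nu\ge c\sqrt{H/d}$ within the allowed history and number of iterations. Then $\mathbb E\omega(x_T)\le C\varepsilon$. The first claim follows from Lemma II.2 and Markov's inequality. The second follows from $\Psi(\omega)\le(G+MD)\omega$ for $\omega\le D$.

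Both rules below select directions using only their components along $g(x)$. The orthogonal components are independent of the selection, so they remain independent standard Gaussian vectors in $g(x)^\perp$.

*Step 2: the case $\ln K\le4m\ln(e\tau/m)$.* We use Algorithm 1. The component of $w$ along $g(x)/\|g(x)\|$ is a sum of $b$ independent copies of $Z_n$. Also $b\ln(2n)\le b\ln(e\tau/b)\le\tau\le d$. By Lemma II.1(iii),

$$\mu\ge cb\sqrt{\ln(2n)},\qquad\mathbb E\|w\|^2\le b(d-1)+4b^2\ln(2n)\le5bd.$$

So (10) holds with $\nu^2=5bd$.

We have $b\ge m/2$ and $2n\ge\max\{2,\tau/(2m)\}$. Hence

$$b\ln(2n)\ge\tfrac17m\ln(e\tau/m)\ge H/35,$$

which gives $\mu/\nu\ge c\sqrt{H/d}$.

Make the first LMO call of a round in the iteration that draws its last direction. Ignore the directions drawn during the later calls. A round then lasts at most $bn+q-1\le\tau$ iterations. Each query combines $\theta-x$ with at most $b\le m$ directions of that round. So this is a $(2,m,\tau)$-method, and it finishes within $q\tau\le K$ iterations.

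*Step 3: the case $\ln K>4m\ln(e\tau/m)$.* Here $K>(e\tau)^4$ and $H\le\frac54\ln K$. Put $L=\lfloor\sqrt K\rfloor$ and replace steps 1 and 2 of Algorithm 1 by the following rule, borrowed from the secretary problem.

Draw $L$ directions and record only the largest value of $|\langle g(x),u\rangle|$. Then draw up to $L$ more, and stop at the first direction $u$ that exceeds this value. Set $w=\operatorname{sign}(\langle g(x),u\rangle)u$, or $w=0$ if there is no such direction.

Let $Z_L'$ be an independent copy of $Z_L$. By Lemma II.1(iii),

$$\mu\ge\mathbb E\big[Z_L\mathbf 1\{Z_L'>Z_L\}\big]=\tfrac12\mathbb E\min\{Z_L,Z_L'\}\ge c\sqrt{\ln K},$$

and $\mathbb E\|w\|^2\le d-1+4\ln(2L)\le5d$. The rule does not depend on the scale of $g(x)$, so $\mu$ is the same at all anchors. Thus (10) holds with $\nu^2=5d$ and $\mu/\nu\ge c\sqrt{H/d}$.

Each round uses one direction for at most $q\le\tau$ iterations. The total number of iterations is at most $q(2L+q)\le\tau(2\sqrt K+\tau)\le K$. ∎

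### Proof of Theorem V.1

We may assume $\Gamma=G+M\rho>0$. On the base of (3), the gradient equals $-\Gamma e_1$. Put $\zeta_j=u_j^{(1)}$. As long as all stored points have been in the base,

$$v_k=-\Gamma\sum_{j\le k}\beta_{kj}\zeta_ju_j,\qquad\beta_{kj}=\gamma_j\prod_{i=j+1}^k(1-\gamma_i). \tag{12}$$

*Step 1: the weights.* We claim that for $K\ge K_0$, with probability at least $0.9$,

$$\sum_{j\le k}\beta_{kj}\zeta_j^2\le C\sqrt\tau\Big(\sum_{k-\tau<j\le k}\beta_{kj}^2\zeta_j^2\Big)^{1/2}\qquad\text{for all }k\le K. \tag{13}$$

We use the following bounds from [22, Lemma 1]. For nonnegative weights $\beta_j$ and $t>0$, the sum $\sum_j\beta_j(\zeta_j^2-1)$ exceeds $2\|\beta\|_2\sqrt t+2\|\beta\|_\infty t$ with probability at most $e^{-t}$. It is below $-2\|\beta\|_2\sqrt t$ with probability at most $e^{-t}$.

Except with probability $e^{-\tau}$, we have $\sum_{j\le\tau}\zeta_j^2\le5\tau$. The Cauchy-Schwarz inequality then gives (13) for all $k\le\tau$.

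Now let $k>\tau$. The weights $\beta_{kj}$ sum to one because $\gamma_1=1$. They are at most $\gamma_k$, because

$$\beta_{kj}/\beta_{k,j+1}=(\sqrt{j+1}-1)/\sqrt j\le1.$$

Taking $t=\sqrt k$ shows that the left-hand side of (13) is at most $5$, except with probability $e^{-\sqrt k}$.

Let $\ell=\lfloor\sqrt k/2\rfloor\le\tau$. For $k-\ell<j\le k$,

$$\beta_{kj}\ge\gamma_k\big(1-\ell\sqrt{2/k}\big)\ge\gamma_k/4.$$

Except with probability $e^{-\ell/16}$, the sum of $\zeta_j^2$ over these indices is at least $\ell/2$. In that case the square root of the sum on the right of (13) is at least $ck^{-1/4}\ge c/\sqrt\tau$, and (13) follows.

The total failure probability is at most $CKe^{-cK^{1/4}}$, which is below $0.1$ for $K\ge K_0$.

*Step 2: part (a).* Take $N=16\tau$. For $K_0\le K\le cd^2$, we have $\ln K\le\tau$ and $2\tau\le d/1000$. Apply Lemma III.1 with $n=2\tau$ and $o_k=v_k$. Apply Lemma II.1(ii) with $H=2\tau$ to the $K$ windows of length $\tau$. Together with (13), these events have probability at least $3/4$.

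Suppose that the first answer outside the base occurs in iteration $k\le K$. The vector $v_k$ is a combination of $v_{k-\tau}$ and the last $\tau$ directions, where $v_l=0$ for $l\le0$. So the query can be written as

$$y=\sum_{k-\tau<j\le k}a_ju_j+\lambda v_{k-\tau}+p.$$

For $k-2\tau<j\le k-\tau$, define $a_j=-\lambda\Gamma\beta_{k-\tau,j}\zeta_j$. By (12),

$$y=\sum_{k-2\tau<j\le k}a_ju_j+\lambda'v_{k-2\tau}+p$$

for some $\lambda'$. Let $a$ collect all of these coefficients. Lemma III.1 gives

$$\max_i\|y_{B_i}\|\ge\tfrac1{16}\sqrt{d/\tau}\,\|a\|.$$

To bound $y^{(1)}$, use the first expression for $y$. Its sum contributes at most $6\sqrt\tau\|a\|$. By (13), the term $\lambda v_{k-\tau}$ contributes at most $C\sqrt\tau\|a\|$. Also $p^{(1)}=0$. Hence $|y^{(1)}|\le C\sqrt\tau\|a\|$.

Condition (4) now forces $a\neq0$ and $\rho\ge c_2D\sqrt d/\tau$ for a universal $c_2\in(0,1)$. Choosing $\rho=\frac12c_2D\min\{1,\sqrt{d/K}\}$ gives a contradiction. All stored points therefore stay in the base.

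*Step 3: part (b).* Take $N=1$, and let $\tilde v_k=\sum_{j\le k}\beta_{kj}\zeta_ju_j$. Given all the $\zeta_j$, the last $d-1$ coordinates of $\tilde v_k$ are independent centered Gaussians of variance $\sigma_k^2=\sum_{j\le k}\beta_{kj}^2\zeta_j^2$, which is almost surely positive.

By Lemma II.1(i) with $n=1$, these coordinates have norm at least $\sigma_k\sqrt d/4$ for all $k\le K$, except with probability $Ke^{-d/50}$. By (13), $|\tilde v_k^{(1)}|\le C\sqrt\tau\,\sigma_k$. Both bounds hold with probability at least $3/4$.

Up to and including its first answer outside the base, AFGFW queries $-\Gamma\tilde v_k$. By (4), such an answer requires $\rho\ge c_3D\sqrt{d/\tau}$ for a universal $c_3\in(0,1)$. With $\rho=\frac12c_3D\min\{1,\sqrt d\,K^{-1/4}\}$, it does not occur in the first $K$ iterations, whatever the step sizes are. ∎
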